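# The Price of Adaptivity in Unbiased Pool Based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The UPAL algorithm of Ganti and Gray minimizes an importance weighted risk. This risk is unbiased for each fixed hypothesis, however the query probabilities are adapted. We determine what that guarantees for the minimizer. If the weights have effective sample size $m$, then for every hypothesis class, loss and adaptive querying rule, the expected uniform error of the weighted risk is $O(\ln m)$ times the classical Rademacher complexity at sample size $m$. The bound involves no sequential complexity, no lower bound on the query probabilities, and no dependence on the pool size. It is sharp: the worst case price of adaptivity is $\Theta(\ln m)$ over all classes and $\Theta(\sqrt{\ln m})$ over VC classes. We also show that the weighted risk converges uniformly over every bounded class of vanishing Rademacher complexity if and only if the average weight converges to one.

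## 1 Introduction

In supervised learning one is given a class $\mathcal H$ and a loss $\ell$, and seeks a hypothesis with small risk $L(h)=\mathbb E\,\ell(h(x),y)$ under a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. A pool based active learner receives $n$ unlabeled points and pays for each label it requests. Since it chooses the points, its labeled sample is not representative of $\mathcal D$. The UPAL algorithm of Ganti and Gray (2011) corrects for this. In each of $T$ rounds it draws one point from a distribution on the pool and weights it by its inverse probability. The weighted loss of every fixed hypothesis is then unbiased.

The algorithm, however, returns the hypothesis whose estimate is smallest, and unbiasedness alone says nothing about that hypothesis. Ganti and Gray analyzed it for the squared loss, a linear model in $\mathbb R^d$, and query probabilities of at least $1/(nt^{1/4})$ in round $t$. Their excess risk bound has order $1/n+nd/\sqrt T$. They suggested treating other losses by empirical process theory, and asked for sharper bounds in expectation.

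The difficulty is that the draws are dependent. For general adapted data, uniform convergence is governed by sequential complexities (Rakhlin et al., 2015), which fail to vanish even for thresholds on the line. So there is a basic question behind unbiased active learning: *is an importance weighted sample, collected by an arbitrary adaptive rule, as good as an i.i.d. sample of the same effective size?* We show that it is, up to one logarithm, and that this logarithm cannot be removed.

### 1.1 Contributions.

1. In Theorem 3 we bound the uniform error of the weighted risk for every class and every querying rule, and in Theorem 4 we give matching lower bounds. At effective sample size $m$, the worst case factor over the classical Rademacher bound is as follows.

   | Querying rule | Class | Factor |
   |---|---|---|
   | fixed in advance | arbitrary | $\Theta(1)$ |
   | adaptive | binary, fixed VC dimension | $\Theta(\sqrt{\ln m})$ |
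   | adaptive | arbitrary | $\Theta(\ln m)$ |

   In the last case the lower bound also holds for the excess risk of the returned hypothesis.

2. In Theorem 2 we show that a floor on the query probabilities removes the cost of adaptivity entirely. The weighted sample is then dominated, in the convex order, by a passive sample whose size is set by the floor.

3. In Theorem 5 we show that a single observable number, the average weight, decides whether uniform convergence holds for all bounded classes of vanishing Rademacher complexity.

4. The main tool is an inequality, valid in every norm, for martingales that move one coordinate at a time (Lemma 4). It also shows that on a domain of $n$ points, and for horizons at least $n$, the largest ratio of sequential to classical Rademacher complexity is $\Theta(\ln n)$ (Corollary 2).

## 2 Algorithm Design

Fix a labeled pool, identify it with $[n]$, and let $P$ be the uniform distribution on it. A hypothesis $h$ has the loss vector $f_h(i)=\ell(h(x_i),y_i)$, and $F$ is the set of these vectors. For a signed measure $\nu$ on $[n]$ write $\nu f=\sum_i\nu_if(i)$ and $\|\nu\|_F=\sup_{f\in F}|\nu f|$. We study UPAL with an arbitrary querying rule in place of uncertainty sampling.

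> **Algorithm 1** (Input: pool, class $\mathcal H$, loss $\ell$, number of rounds $T$)
>
> For $t=1,\dots,T$:
> 1. Choose a strictly positive probability vector $p^t$ on $[n]$. It may depend on a random seed, the unlabeled pool, and all earlier draws and labels.
> 2. Draw $I_t\sim p^t$. Query its label unless it is already known.
> 3. Set $W_t=w_t(I_t)$, where $w_t(i)=1/(np^t_i)$.
>
> Let $\hat P=\frac1T\sum_tW_t\delta_{I_t}$. Return a minimizer $\hat h$ of $\hat Pf_h$.

The algorithm uses at most $T$ labels, and $\mathbb E\hat P=P$. Let $\bar W=\frac1T\sum_tW_t$ be the average weight. For a positive integer $m$, we say that the rule has **effective sample size at least $m$** if
$$\mathbb E\sum_{t=1}^TW_t^2\le T^2/m. \tag{1}$$
Since $\mathbb EW_t=1$, this forces $m\le T$. Uniform sampling achieves $m=T$.

With independent uniform signs $\epsilon_l$, the classical Rademacher complexity is
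$$R(m)=\max_{i_1,\dots,i_m\in[n]}\ \mathbb E\Big\|\frac1m\sum_{l=1}^m\epsilon_l\delta_{i_l}\Big\|_F .$$
We write $R_P(m)\le R(m)$ for the same expectation with the $i_l$ drawn i.i.d. from $P$.

Our first step replaces the pool by a short i.i.d. stream. Let $\mathcal T$ be the transcript, consisting of the seed and $I_1,\dots,I_T$.

**Theorem 1.** *Let $1\le m\le T$ and $\gamma=m/T$. Let each $G_t\subseteq[n]$ be determined by the seed and $I_1,\dots,I_{t-1}$. A run of Algorithm 1 can be realized together with random variables $(\chi_t,X_t,\xi_t)_{t\le T}$, with $\xi_t\ge0$, such that:*

*(a) The variables $\chi_t\sim\mathrm{Bernoulli}(\gamma)$ and $X_t\sim P$ are all independent. We call them the stream.*

*(b) Given the stream, $(\xi_t-1)$ is a martingale difference sequence. Moreover*
$$\mathbb E\,\chi_t(\xi_t-1)^2\le\gamma^2\,\mathbb E\big[W_t^2\mathbf 1\{I_t\in G_t\}\big].$$
*If $\gamma w_t\le1$ on $G_t$, then $\xi_t=1$. If all $p^t$ and $G_t$ are deterministic, then the $\xi_t$ are independent given the stream.*

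*(c) The measure $\nu=\frac1m\sum_t\chi_t\xi_t\delta_{X_t}$ satisfies, coordinatewise,*
$$\mathbb E[\nu\mid\mathcal T]\ge\frac1T\sum_tW_t\mathbf 1\{I_t\in G_t\}\delta_{I_t}.$$
*If every $G_t=[n]$, then $\mathbb E[\nu\mid\mathcal T]=\hat P$.*

*Proof.* Draw the stream and independent uniform variables $U_t\in[0,1]$. Put $\kappa_t=\max\{1,\gamma w_t(X_t)\}$. Say that round $t$ *accepts* if $\chi_t=1$ and $U_t\le1/\kappa_t$, and in that case set $I_t=X_t$. Given the past, round $t$ accepts the point $i$ with probability $\min\{\gamma/n,p_i^t\}$. If it does not accept, draw $I_t$ with fresh randomness, proportionally to $p_i^t-\min\{\gamma/n,p^t_i\}$. Then $I_t\sim p^t$ given the past, as required.

Set $\xi_t=\kappa_t\mathbf 1\{U_t\le1/\kappa_t\}$ if $X_t\in G_t$, and $\xi_t=1$ otherwise. Given the whole stream and the earlier rounds, $\xi_t$ has mean $1$ and variance $(\kappa_t-1)\mathbf 1\{X_t\in G_t\}$. Now $\kappa_t-1\le\gamma w_t(X_t)$ and $\frac1n\sum_{i\in G_t}w_t(i)=\sum_{i\in G_t}p_i^tw_t(i)^2$. This gives the inequality in (b). The other claims in (b) follow from the definition of $\xi_t$.

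Later draws depend on round $t$ only through $I_t$. By Bayes' rule, round $t$ therefore accepts with probability $\min\{1,\gamma W_t\}$ given $\mathcal T$. Also
$$\chi_t\xi_t\delta_{X_t}\ge\mathbf 1\{\text{round }t\text{ accepts}\}\,\mathbf 1\{I_t\in G_t\}\max\{1,\gamma W_t\}\,\delta_{I_t},$$
with equality when $G_t=[n]$. Take conditional expectations and use $\min\{1,a\}\max\{1,a\}=a$ to get (c). ∎

Let $\nu_0=\frac1m\sum_t\chi_t\delta_{X_t}$. This is an equally weighted passive sample of size $N=\sum_t\chi_t$, and $\mathbb EN=m$. Symmetrizing, and splitting the $N$ points into groups of at most $m$, gives
$$\mathbb E\|\nu_0-P\|_F\le2\,\mathbb E\lceil N/m\rceil\,R_P(m)\le4R_P(m). \tag{2}$$

### 2.1 The case of a probability floor

**Theorem 2.** *Suppose that always $p_i^t\ge m/(nT)$. Then for every convex $\Phi:\mathbb R^n\to\mathbb R$,*
$$\mathbb E\,\Phi(\hat P)\le\mathbb E\,\Phi(\nu_0).$$
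*In particular $\mathbb E\|\hat P-P\|_F\le4R_P(m)$.*

*Proof.* Apply Theorem 1 with $G_t=[n]$. Every $\xi_t$ equals $1$, so $\hat P=\mathbb E[\nu_0\mid\mathcal T]$. Use Jensen's inequality and (2). ∎

The floor used by Ganti and Gray allows $m=\lfloor T^{3/4}\rfloor$. Theorem 2 covers exponential moments of the uniform error. It also covers the offset processes used to prove fast rates. Indeed, if $f^*$ minimizes $Pf$, then the excess pool risk of $\hat h$ is at most $\sup_f(P-2\hat P)(f-f^*)$, which is convex in $\hat P$.

## 3 Bounding the excess risk

Without a floor, a rule can steer its large weights toward the places where earlier errors happened to fall. We now determine how much harm this can do.

### 3.1 Main result

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for every pool, class $F$, querying rule, and integer $1\le m\le T$.*

*(a) If the rule has effective sample size at least $m$, then*
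$$\mathbb E\|\hat P-P\|_F\le C\ln(2m)\,R(m).$$
*If $F$ is $\{0,1\}$-valued with VC dimension $d\ge1$, the bound improves to $C\sqrt{d\ln(2m)/m}$. If the $p^t$ are fixed in advance, it improves to $C\,R(m)$.*

*(b) If $F$ is $[0,1]$-valued, then with no assumption on the rule,*
$$\mathbb E\Big[\big(\|\hat P-P\|_F-(1-\bar W)_+\big)_+\ \mathbf 1\Big\{\sum_tW_t^2\le T^2/m\Big\}\Big]\le C\ln(2m)\big(R(m)+m^{-1/2}\big).$$

Part (b) refers to the rule only through the observed sum and sum of squares of the weights.

Let $\bar R(m)$ be defined like $R(m)$, with the points ranging over all of $\mathcal X\times\mathcal Y$.

**Corollary 1.** *If the pool is i.i.d. from $\mathcal D$ and (1) holds given the pool, then*
$$\mathbb EL(\hat h)-\inf_{h\in\mathcal H}L(h)\le C\ln(2m)\,\bar R(m)+2\bar R(n).$$

**Theorem 4.** *There are absolute constants $c,C,m_0>0$ such that the following hold.*

*(a) For every $m\ge m_0$ there are a pool, a finite $[-1,1]$-valued class with $R(m)\le C/\sqrt m$, and a rule of effective sample size at least $m$, for which*
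$$\mathbb E\|\hat P-P\|_F\ge c\,\frac{\ln m}{\sqrt m}.$$
*Moreover, with probability at least $1/2$, every minimizer $\hat f$ of $\hat Pf$ has $P\hat f-\min_fPf\ge c\ln m/\sqrt m$.*

*(b) For every $d\ge1$ and $m\ge(2d)^6$ there are a pool, a class of VC dimension $d$, and a rule of effective sample size at least $m$, for which $\mathbb E\|\hat P-P\|_F\ge c\sqrt{d\ln m/m}$.*

**Theorem 5.** *For each $T$, take any pool in $\mathcal X\times\mathcal Y$ and any rule with $T$ rounds. As $T\to\infty$, the following are equivalent:*

*(i) $\bar W\to1$ in probability.*

*(ii) $\|\hat P-P\|_F\to0$ in probability for every $[0,1]$-valued class $F$ on $\mathcal X\times\mathcal Y$ with $\bar R(m)\to0$.*

### 3.2 Assumptions, and Notation.

We assume only that $\sup_{f\in F}|f(i)|<\infty$ for each $i$. In Corollary 1 we also assume that $\hat h$ exists and that the quantities involved are measurable. Nothing is assumed about the labels.

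**Notation.**

1. $c$ and $C$ are positive absolute constants whose values may change.
2. $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy, in nats.
3. A vector is *one-sparse* if at most one of its coordinates is nonzero.
4. A seminorm on $\mathbb R^N$ has *sign constant* $A$ if $\mathbb E\|\sum_j\epsilon_ju_je_j\|\le A\|u\|_2$ for all $u$. Then $\|e_j\|\le A$, so $\|u\|\le A\|u\|_1$.
5. The *random rounding* of $a\in\mathbb R$ is the variable in $\{\lfloor a\rfloor,\lceil a\rceil\}$ with mean $a$. Its variance is at most $1/4$ and its expected absolute value is $|a|$.

The standard results we use are stated in Appendix A.

### 3.3 Overview of the proof

1. By Theorem 1 it suffices to bound a martingale $M$ with about $m$ coordinates and one-sparse increments. Lemma 1 bounds the sign constant of the relevant seminorm by the classical Rademacher complexity.
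2. Lemma 3 shows that a message carrying $k$ nats about the run can move the conditional mean of $M$ by only about $\sqrt k$, in a weighted Euclidean norm.
3. Lemma 4 describes $M$ by a chain of $O(\ln m)$ messages, halving the information budget at each step. Each message is a random sample of coordinates of the previous conditional mean, and Lemma 2 bounds the sampling error. Naming one coordinate may cost $\ln m$ nats, which would give a total loss of $\ln^{3/2}m$. The key point is that these costs telescope: summed over the whole chain they are $O(\ln m)$.
4. For the lower bound, Lemma 5 turns a binary search into a querying rule, which gains a factor $\sqrt{\ln m}$. Lemmas 6 and 7 run such searches at order $\ln m$ different scales. Error correcting codes place each scale according to the outcomes of the earlier ones. An adaptive rule profits from every scale, while a fixed sample effectively profits from only a constant number of them.

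### 3.4 Full Proof

**Lemma 1.** *For any $i_1,\dots,i_N\in[n]$, the seminorm $\|u\|=\|\sum_ju_j\delta_{i_j}\|_F$ has sign constant $4\sqrt{m\lceil N/m\rceil}\,R(m)$.*

*Proof.* First let $N\le m$, and scale $u$ so that $\|u\|_2^2=m$. Let $S_j$ be a sum of $\lceil u_j^2\rceil$ fresh signs. At most $2m$ signs are used in all. Since $\mathbb ES_j^4\le3(\mathbb ES_j^2)^2$, Hölder's inequality gives $|u_j|\le\sqrt3\,\mathbb E|S_j|$. By contraction and Jensen's inequality,
$$\mathbb E\Big\|\sum_j\epsilon_ju_je_j\Big\|\le\sqrt3\,\mathbb E\Big\|\sum_j\epsilon_j|S_j|e_j\Big\|=\sqrt3\,\mathbb E\Big\|\sum_jS_je_j\Big\|\le2\sqrt3\,mR(m).$$
For $N>m$, split the coordinates into $\lceil N/m\rceil$ groups and use the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *If a seminorm has sign constant $A$, and $\zeta_1,\dots,\zeta_r$ are independent one-sparse random vectors, then*
$$\mathbb E\Big\|\sum_l(\zeta_l-\mathbb E\zeta_l)\Big\|\le2A\Big(\sum_l\mathbb E\|\zeta_l\|_2^2\Big)^{1/2}.$$

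*Proof.* By symmetrization the left side is at most $2\,\mathbb E\|\sum_l\epsilon_l\zeta_l\|$. Given the $\zeta_l$, the coordinates of $\sum_l\epsilon_l\zeta_l$ are independent and symmetric. Conditioning also on their absolute values bounds the expectation by $2A\,\mathbb E\|\sum_l\epsilon_l\zeta_l\|_2$. Apply Jensen's inequality. ∎

For the next two lemmas, let $M=\sum_t\Delta_t\in\mathbb R^N$ be a finite sum of one-sparse martingale differences, scaled so that $\mathbb E\|M\|_2^2=1$. Define
$$v_j=\frac1N+\sum_t\big(\Delta_{t,j}^2+\mathbb E_{t-1}\Delta_{t,j}^2\big),\qquad\omega=(M,v).$$
Then $\sum_jv_j\ge1$ and $\mathbb E\sum_jv_j=3$. For a discrete random variable $Z$ put
$$M^Z=\mathbb E[M\mid Z],\qquad v^Z=\mathbb E[v\mid Z],\qquad V^Z=\sum_jv_j^Z,$$
$$\mu^Z=\frac{v^Z}{V^Z},\qquad\rho^Z=\Big(\sum_j\frac{(M_j^Z)^2}{\mu_j^Z}\Big)^{1/2}.$$
Thus $\mu^Z$ is a strictly positive probability vector.

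**Lemma 3.** $\ \mathbb E\|M^Z\|_1\le\mathbb E\rho^Z\le\sqrt{6\,I(\omega;Z)}$.

*Proof.* The first inequality is Cauchy–Schwarz. For the second, we use $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$. For a fixed $\lambda\in\mathbb R^N$ it gives
$$\mathbb E_{t-1}\exp\big(\langle\lambda,\Delta_t\rangle-\tfrac12\langle\lambda,\Delta_t\rangle^2\big)\le\exp\big(\tfrac12\mathbb E_{t-1}\langle\lambda,\Delta_t\rangle^2\big).$$
Since $\Delta_t$ is one-sparse, $\langle\lambda,\Delta_t\rangle^2=\sum_j\lambda_j^2\Delta_{t,j}^2$. Iterating over $t$ gives
$$\mathbb E\exp\Big(\langle\lambda,M\rangle-\tfrac12\sum_j\lambda_j^2v_j\Big)\le1.$$
Now take $\lambda_j=M_j^Z/v_j^Z$. This is a function of $Z$ with $\mathbb E\lambda_j^2v_j\le N\,\mathbb EM_j^2<\infty$. The Donsker–Varadhan inequality yields
$$\tfrac12\,\mathbb E\sum_j\frac{(M_j^Z)^2}{v_j^Z}=\mathbb E\Big[\langle\lambda,M\rangle-\tfrac12\sum_j\lambda_j^2v_j\Big]\le I(\omega;Z).$$
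Finally $(\rho^Z)^2=V^Z\sum_j(M_j^Z)^2/v_j^Z$ and $\mathbb EV^Z=3$. Apply Cauchy–Schwarz. ∎

**Lemma 4.** *For every seminorm with sign constant $A$, we have $\mathbb E\|M\|\le CA\ln(2N)$.*

*Proof.* We use two simple facts. First, comparing with the distribution $2^{-|a|}/3$ on the integers shows that an integer variable $a$ satisfies
$$H(a)\le\ln3+\mathbb E|a|\ln2. \tag{3}$$
Second, if $\hat Y$ is a function of $Z$, then $\mathbb E[Y\mid Z]-\hat Y=\mathbb E[Y-\hat Y\mid Z]$, so
$$\mathbb E\big\|Y-\mathbb E[Y\mid Z]\big\|\le2\,\mathbb E\|Y-\hat Y\|. \tag{4}$$

Let $k_s=2N/2^s$. We construct a Markov chain $\omega\to Z_0\to Z_1\to\cdots$ with
$$I(\omega;Z_0)\le k_0,\qquad I(Z_s;Z_{s+1})\le k_{s+1}. \tag{5}$$
By data processing, $I(\omega;Z_s)\le k_s$ for all $s$. Write $M_s,v_s,V_s,\mu_s,\rho_s$ for the quantities defined above with $Z=Z_s$. The Markov property gives $\mathbb E[M_s\mid Z_{s'}]=M_{s'}$ and $\mathbb E[v_s\mid Z_{s'}]=v_{s'}$ for $s'>s$.

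*The first message.* Let $Z_0$ be the independent coordinatewise random rounding of $\sqrt NM$. Since $\mathbb E\|M\|_1\le\sqrt N$, (3) gives $H(Z_0)\le N\ln6\le k_0$. Lemma 2, applied to the rounding errors given $M$, gives $\mathbb E\|M-Z_0/\sqrt N\|\le A$. By (4),
$$\mathbb E\|M-M_0\|\le2A. \tag{6}$$

*The next message.* Put $\sigma_s=\sqrt{6k_s}$, so that $\mathbb E\|M_s\|_1\le\mathbb E\rho_s\le\sigma_s$ by Lemma 3. Given $Z_s$, draw indices $J_1,J_2,\dots$ i.i.d. from $\mu_s$. Let $a_l$ be an independent random rounding of $M_{s,J_l}/(\sigma_s\mu_{s,J_l})$. Then $\mathbb E|a_l|=\mathbb E\|M_s\|_1/\sigma_s\le1$, so $H(a_l)\le2$ by (3).

Define the deterministic quantities
$$\varphi_s(r)=I(Z_s;J_1,\dots,J_r),\qquad r_s=\max\{r\in\mathbb Z_{\ge0}:\varphi_s(r)+2r\le k_{s+1}\},$$
and let $Z_{s+1}=(J_l,a_l)_{l\le r_s}$. By the chain rule, (5) holds.

*The error of one step.* Suppose $r_s\ge1$. Given $Z_s$, the vectors $\zeta_l=\sigma_sa_le_{J_l}/r_s$, for $l\le r_s$, are independent and one-sparse. Their sum has conditional mean $M_s$, and
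$$\sum_l\mathbb E\big[\|\zeta_l\|_2^2\mid Z_s\big]\le(\rho_s^2+\sigma_s^2/4)/r_s.$$
By Lemma 2, $\mathbb E\|M_s-\sum_l\zeta_l\|\le3A\sigma_s/\sqrt{r_s}$. The sum is a function of $Z_{s+1}$, so (4) gives
$$\mathbb E\|M_s-M_{s+1}\|\le\frac{9A\sigma_s}{\sqrt{r_s+1}}. \tag{7}$$
If $r_s=0$, then $M_{s+1}=\mathbb EM=0$ and $\mathbb E\|M_s\|\le A\,\mathbb E\|M_s\|_1\le A\sigma_s$. So (7) holds in this case too.

*The number of samples.* Let $h_s=\mathbb E\,\mathrm{KL}(\mu_s\|\mu_{s+2})$. To bound $\varphi_s(r)$, take fresh indices $J'=(J'_1,\dots,J'_r)$ from $\mu_s$, conditionally independent of the chain given $Z_s$. Then
$$\varphi_s(r)\le I(Z_s;Z_{s+2})+I(Z_s;J'\mid Z_{s+2})\le k_{s+2}+rh_s.$$
The first term is bounded by data processing and (5). The second is bounded by comparing the conditional law $\mu_s^{\otimes r}$ of $J'$ with $\mu_{s+2}^{\otimes r}$.

The maximality of $r_s$ now gives $k_{s+1}<k_{s+2}+(r_s+1)(h_s+2)$, that is, $k_s<4(r_s+1)(h_s+2)$. Substituting in (7),
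$$\mathbb E\|M_s-M_{s+1}\|\le45A\sqrt{h_s+2}. \tag{8}$$

*Telescoping.* Let $\Psi_s=\mathbb E\sum_jv_{s,j}\ln(1/\mu_{s,j})$. This is the expectation of $V_s$ times the entropy of $\mu_s$, so $0\le\Psi_s\le3\ln N$. Since $V_s\ge1$ and $\mathbb E[v_s\mid Z_{s+2}]=v_{s+2}$,
$$h_s\le\mathbb E\big[V_s\,\mathrm{KL}(\mu_s\|\mu_{s+2})\big]=\mathbb E\sum_jv_{s,j}\ln\frac{\mu_{s,j}}{\mu_{s+2,j}}=\Psi_{s+2}-\Psi_s .$$
Hence $\sum_sh_s\le6\ln N$.

Let $S=\lceil\log_2(2N)\rceil$. Then $k_S\le1$, so $r_{S-1}=0$ and $M_S=0$. Add (6) and (8) for $s<S$, and use Cauchy–Schwarz:
$$\mathbb E\|M\|\le2A+45A\sqrt{S(2S+6\ln N)}\le CA\ln(2N).\qquad∎$$

**Proof of Theorem 3.** Apply Theorem 1 with any sets $G_t$ such that $\mathbb E\sum_tW_t^2\mathbf 1\{I_t\in G_t\}\le T^2/m$. We claim that
$$\mathbb E\|\nu-P\|_F\le C\ln(2m)R(m). \tag{9}$$

Condition on the stream, and let $M=(\xi_t-1)_{t:\chi_t=1}\in\mathbb R^N$. This is a sum of one-sparse martingale differences. We have $m\|\nu-\nu_0\|_F=\|M\|$ for the seminorm of Lemma 1 on the points $X_t$ with $\chi_t=1$. Put $\Sigma^2=\mathbb E[\|M\|_2^2\mid\text{stream}]$. Theorem 1(b) gives $\mathbb E\Sigma^2\le\gamma^2T^2/m=m$. By Lemmas 1 and 4 and Cauchy–Schwarz,
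$$\mathbb E\|\nu-\nu_0\|_F\le\frac{CR(m)}{\sqrt m}\,\mathbb E\Big[\Sigma\sqrt{\lceil N/m\rceil}\,\ln(2N+2)\Big]\le CR(m)\Big(\mathbb E\big[\lceil N/m\rceil\ln^2(2N+2)\big]\Big)^{1/2}.$$
Now $\ln(2N+2)\le\ln(2m)+N/m$. Also $\mathbb E(1+N/m)^3\le C$, because $N$ is binomial with mean $m\ge1$. Together with (2), this proves (9).

(a) Take $G_t=[n]$. Then $\hat P=\mathbb E[\nu\mid\mathcal T]$, and Jensen's inequality with (9) gives the first bound.

If the $p^t$ are fixed, the coordinates of $M$ are independent given the stream. Lemma 2 then replaces Lemma 4, and the logarithm disappears.

If $F$ has VC dimension $d$, then $\|M\|$ is a maximum of $\langle z,M\rangle$ over at most $2(N+1)^d$ vectors $z\in\{-1,0,1\}^N$. Let $Z$ be the maximizer. Given the stream, Lemma 3 gives
$$\mathbb E\|M\|=\mathbb E\langle Z,M^Z\rangle\le\mathbb E\|M^Z\|_1\le\Sigma\sqrt{6\ln\big(2(N+1)^d\big)}.$$
Average over the stream using Cauchy–Schwarz and Jensen's inequality, divide by $m$, and add (2) with $R(m)\le C\sqrt{d/m}$.

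(b) Take $G_t=\{i:w_t(i)^2+\sum_{\tau<t}W_\tau^2\le T^2/m\}$. Then $\sum_tW_t^2\mathbf 1\{I_t\in G_t\}\le T^2/m$ always. On the event in the statement, $I_t\in G_t$ for every $t$.

Let $F'=F\cup\{1-f:f\in F\}$ and $\Gamma=\mathbb E[\|\nu-P\|_{F'}\mid\mathcal T]$. The functions in $F'$ are nonnegative. So when every $I_t\in G_t$, Theorem 1(c) gives $(\hat P-P)g\le\Gamma$ for all $g\in F'$. Since $(P-\hat P)f=(\hat P-P)(1-f)+1-\bar W$, we get
$$\|\hat P-P\|_F\le\Gamma+(1-\bar W)_+\quad\text{whenever every }I_t\in G_t. \tag{10}$$
The Rademacher complexity of $F'$ is at most $R(m)+m^{-1/2}$. Apply (9) to $F'$. ∎

**Proof of Corollary 1.** For any fixed $h$ we have $\hat Pf_{\hat h}\le\hat Pf_h$ and $\mathbb E\hat Pf_h=L(h)$. Therefore
$$\mathbb EL(\hat h)-L(h)\le\mathbb E\sup_{g\in\mathcal H}\big(L(g)-Pf_g\big)+\mathbb E\|\hat P-P\|_F.$$
Bound the first term by symmetrization and the second by Theorem 3. ∎

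**Proof of Theorem 5.** Taking $F=\{1\}$ shows that (ii) implies (i).

Assume (i). Since $\bar W\ge0$ has mean one, $\mathbb E|\bar W-1|=2\,\mathbb E(1-\bar W)_+\to0$. Doob's maximal inequality, applied to the martingale $T^{-1}\sum_{\tau\le t}(W_\tau-1)$, then shows that $\max_tW_t/T\to0$ in probability.

Fix $m$ and apply Theorem 1 with $G_t=\{i:w_t(i)\le T/m\}$. Then $\nu=\nu_0$, and with probability tending to one every $I_t\in G_t$. On that event (10) holds, and $\mathbb E\Gamma\le4(\bar R(m)+m^{-1/2})$ by (2). Apply Markov's inequality, let $T\to\infty$, and then let $m\to\infty$. ∎

We turn to the lower bounds. A *search scheme* on a pool of $n\ge2$ points has amplitudes $\alpha_1,\dots,\alpha_S\in(0,1]$. It assigns a point $i(b_{<s})$ to every bit string $b_{<s}=(b_1,\dots,b_{s-1})$ with $s\le S$, and the points along any one string are distinct. Its class consists of the functions
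$$f_b=\sum_{s=1}^S\alpha_sb_s\mathbf 1_{\{i(b_{<s})\}},\qquad b\in\{0,1\}^S.$$
Its *energy* is $Q=\sum_s\alpha_s^2$.

**Lemma 5.** *For every search scheme and every $m\ge n^3$ there are a rule of effective sample size at least $m$, and a string $b$ determined by the run, such that $(\hat P-P)f_b$ has mean at least $\frac16\sqrt{Q/m}$ and variance at most $1/m$.*

*Proof.* Let $\eta=n/(2\sqrt{mQ})$. Since $S\le n$, we have $\eta\sum_s\alpha_s\le\eta\sqrt{SQ}\le1/2$. For large $T$ we can therefore run $S$ phases of lengths $T_s=\lceil\eta\alpha_sT\rceil\ge2$, and sample uniformly in the remaining rounds.

In phase $s$ the point $i(b_{<s})$ is *active* and has probability $1/T_s$. The other points share the remaining probability equally, so their weights are at most $2$. Let $N_s$ be the number of times the active point is drawn in phase $s$, and set $b_s=\mathbf 1\{N_s\ge1\}$. The $N_s$ are independent, with $N_s\sim\mathrm{Binomial}(T_s,1/T_s)$.

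With $\beta_s=T_s/(nT)$,
$$\hat P-P=\sum_s\beta_s(N_s-1)\delta_{i(b_{<s})}+\pi,$$
where $\pi_i$ collects the rounds in which $i$ is not active. Each $\pi_i$ is a sum of martingale differences with $\mathbb E\pi_i^2\le2/(nT)$. Hence $\|\pi\|_1\to0$ in $L^2$ as $T\to\infty$. Furthermore
$$(\hat P-P)f_b=\sum_s\alpha_s\beta_s(N_s-1)_++\pi f_b,\qquad\frac1{T^2}\,\mathbb E\sum_tW_t^2\le\sum_s\beta_s^2+\frac2T.$$
As $T\to\infty$ we have $\sum_s\beta_s^2\to1/(4m)$ and $\sum_s\alpha_s\beta_s\to\frac12\sqrt{Q/m}$. Also $\mathbb E(N_s-1)_+=\mathbb P[N_s=0]\to1/e$ and $\mathrm{Var}\,(N_s-1)_+\le1$. Since $2e<6$, all three claims hold for large $T$. ∎

The basic scheme is a complete binary tree with $D$ levels, in which the bit $1$ means a right turn. Its class consists of the indicators of the nodes at which a path turns right. This class has VC dimension one. Indeed, two nodes can both have value $1$ only if one is an ancestor of the other, and then the value $1$ at the descendant determines the value at the ancestor.

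To combine many trees, let $D\ge2$ and
$$U=\lceil\log_2D\rceil,\qquad\theta_u=2^{-\min\{u,U\}},\qquad K_j=D^38^j\quad(1\le j\le D).$$
Note that $\sum_{u=1}^D\theta_u\le2$ and $1/\theta_u\le2D$. Divide a bit string into stages $b=(b^1,\dots,b^D)$, where $b^j$ has $DK_j$ bits.

**Lemma 6.** *There are an alphabet $\Lambda$ of size $2^{O(D)}$ and words $c_j(b)\in\Lambda^{K_j}$, with $c_j(b)$ depending only on $b^{<j}$, that have the following property. If $1\le q<j$ and $b^{\le q}\ne\tilde b^{\le q}$, then $c_j(b)$ and $c_j(\tilde b)$ agree in at most $\theta_{j-q}K_j$ positions.*

*Proof.* A letter has $U$ components, the $u$th consisting of $g_u=u+2+\lceil3D4^{-u}\rceil$ bits. The total is $O(D)$ bits. If $u\ge j$, component $u$ of $c_j$ is constant.

If $u<j$, component $u$ of $c_j$ is a uniformly random codeword of length $K_j$, chosen independently for each value of $b^{\le j-u}$. This prefix has at most $B=\frac87D8^{-u}K_j$ bits. Put $a=2^{-u}K_j$. Two codewords agree in at least $a$ positions with probability at most
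$$\binom{K_j}{a}2^{-g_ua}\le2^{-(g_u-u-2)a}\le2^{-3D8^{-u}K_j}<2^{-2B}.$$
By a union bound, there is a choice in which distinct prefixes always agree in fewer than $a$ positions. Use component $u=\min\{j-q,U\}$ to conclude. ∎

**Lemma 7.** *For every $D\ge2$ there is a search scheme with $n=2^{O(D)}$ and $Q=D^2$ whose class satisfies $R(m)\le C/\sqrt m$ for all $m$.*

*Proof.* The pool is a disjoint union of trees with $D$ levels, one for each triple $(j,l,\lambda)$ with $j\le D$, $l\le K_j$ and $\lambda\in\Lambda$. In stage $j$, for $l=1,\dots,K_j$, the scheme walks down the tree $(j,l,c_j(b)_l)$ using the next $D$ bits, with amplitude $K_j^{-1/2}$. Each stage has energy $D$, so $Q=D^2$. Write $f_b=\sum_jf_b^j$ for the decomposition into stages.

Fix pool points $i_1,\dots,i_m$ and put $\mathcal E(f)=\sum_l\epsilon_lf(i_l)$. For a tree $\tau$, let $Y_\tau$ be the maximum of $|\mathcal E|$ over the right-turn indicators of its paths. These have VC dimension one, so $\mathbb EY_\tau^2$ is at most $C$ times the number of indices $l$ with $i_l\in\tau$. Hence $\mathbb E\|Y\|_2^2\le Cm$.

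Let $Y^j$ be the part of $Y$ on the trees of stage $j$. Let $\psi_j(b)$ be the unit vector equal to $K_j^{-1/2}$ on the $K_j$ trees that $b$ visits in stage $j$. Then
$$|\mathcal E(f_b^j)|\le\langle\psi_j(b),Y^j\rangle\le\|Y^j\|_2.$$

For $1\le q<j$, call a prefix $b^{\le q}$ *$j$-exceptional* if some extension $b$ of it satisfies
$$\langle\psi_j(b),Y^j\rangle>\sqrt{2\theta_{j-q}}\,\|Y^j\|_2.$$
Suppose there are $r\ge1$ such prefixes, and pick one such extension for each. By Lemma 6 their vectors $\psi_j$ have pairwise inner products at most $\theta=\theta_{j-q}$. Therefore
$$r\sqrt{2\theta}<\Big\|\sum\psi_j\Big\|_2\le\sqrt{r+r^2\theta},$$
and so $r<1/\theta\le2D$.

Call $b^{\le q}$ *exceptional* if it is $j$-exceptional for some $j>q$. There are at most $2D^2$ exceptional prefixes for each $q$. They are determined by the signs on the trees of stages after $q$. For a fixed prefix, the variable $\sum_{j\le q}\mathcal E(f_b^j)$ is independent of those signs, and its second moment is at most $m/K_1$. Let $\Xi$ be the largest absolute value of this variable over all $q$ and all exceptional prefixes, with $\Xi=0$ if there are none. Bounding the maximum of the squares by their sum,
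$$\mathbb E\,\Xi^2\le2D^3m/K_1\le m.$$

Now take any $b$. Let $q$ be the largest index for which $b^{\le q}$ is exceptional, or $0$ if there is none. The stages contribute to $|\mathcal E(f_b)|$ as follows.

- Stages $1,\dots,q$ together contribute at most $\Xi$.
- Stage $q+1$ contributes at most $\|Y^{q+1}\|_2$.
- Each stage $j\ge q+2$ contributes at most $\sqrt{2\theta_{j-q-1}}\,\|Y^j\|_2$, because $b^{\le q+1}$ is not exceptional.

By Cauchy–Schwarz, $\sup_b|\mathcal E(f_b)|\le\Xi+\sqrt5\,\|Y\|_2$. The expectation of the right side is at most $C\sqrt m$. ∎

**Proof of Theorem 4.** (a) Use Lemma 7 with the largest $D$ for which $n^3\le m$. For large $m$ we have $D\ge c\ln m$. Take the rule of Lemma 5 and put $\Delta=D/(12\sqrt m)$.

Let $F$ consist of the centered functions $g_b=Pf_b-f_b$ and the constant function $g_*=-\Delta$. Constant shifts of size at most one add at most $m^{-1/2}$ to the Rademacher complexity, so $R(m)\le C/\sqrt m$. Every $g_b$ has excess risk $\Delta$.

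For the string $b$ produced by the run,
$$\hat Pg_*-\hat Pg_b\ge(\hat P-P)f_b-\Delta-2|\bar W-1|.$$
The first term has mean at least $2\Delta$ and variance at most $1/m$. By (1), $\mathbb E(\bar W-1)^2\le1/m$. By Chebyshev's inequality the right side is positive with probability $1-O(D^{-2})$, which is at least $1/2$ for large $m$. On this event $g_*$ is not a minimizer. So every minimizer has excess risk $\Delta$, and consequently $\|\hat P-P\|_F\ge\Delta/2$.

(b) Walk down $d$ disjoint trees with $D=\lfloor\log_2(m^{1/3}/d)\rfloor\ge\frac16\log_2m$ levels, one after another, with all amplitudes equal to $1$. The class has VC dimension $d$, and $n^3\le m$ and $Q=dD$. Apply Lemma 5. ∎

The small pools in these examples are not essential. Replacing every point by the same number of copies, which share its probability equally, changes none of the weights.

The same lemmas compare the two notions of Rademacher complexity. Let $R^{\rm seq}(T)$ be defined like $R(T)$, except that $i_t$ may depend on $\epsilon_1,\dots,\epsilon_{t-1}$.

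**Corollary 2.** *On a domain of $n\le T$ points, every class satisfies $R^{\rm seq}(T)\le C\ln(2n)R(T)$. The factor $\ln(2n)$ is optimal up to a constant.*

*Proof.* Apply Lemmas 1 and 4 to $M=\sum_t\epsilon_te_{i_t}$, for which $\mathbb E\|M\|_2^2=T$.

For optimality, take the scheme of Lemma 7 and a large $T$. Spend $\lfloor T\alpha_s^2/Q\rfloor$ signs on $i(b_{<s})$, and let $b_s$ record whether their sum is positive. Leftover signs are used afterwards and contribute zero in expectation. The function $f_b$ shows that
$$TR^{\rm seq}(T)\ge c\sum_s\alpha_s^2\sqrt{T/Q}=cD\sqrt T.$$
On the other hand, $R(T)\le C/\sqrt T$ and $\ln n=O(D)$. ∎

## 4 Related Work

Importance weighted active learning was developed for streams by Beygelzimer et al. (2009), whose guarantees are stated for finite classes, and for pools by Ganti and Gray (2011). Farquhar et al. (2021) gave unbiased estimators that avoid requerying. For i.i.d. data, Cortes et al. (2010) proved learning bounds under a second moment condition on the weights.

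For adaptively collected data, Bibaut et al. (2021) assume bounded weights and a bound on a sequential bracketing entropy. Zhan et al. (2024) assume a floor on the probabilities. Jin et al. (2022) remove the floor for classes of finite Natarajan dimension. These last two works use contexts that arrive i.i.d., whereas here the rule chooses the point itself.

The closest techniques come from smoothed online learning. Haghtalab et al. (2021) couple an adaptive sequence with an i.i.d. one, and obtain a logarithmic loss from binary search, as in our Theorem 4(b). Block et al. (2022) treat real valued classes and compare sequential and classical dimensions on finite domains, with polylogarithmic losses. Block and Polyanskiy (2023) relax smoothness to a divergence condition. These works limit how much the sampling distribution may concentrate, which we do not. Their covering arguments could be combined with Theorem 1 to give a polylogarithmic factor for bounded classes. To our knowledge the sharp factor in Lemma 4, and the construction that attains it, are new.

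Several ingredients are borrowed.

- The acceptance step in Theorem 1 is a form of rejection control (Liu et al., 1998). Viewing importance weights as conditional expectations of acceptances goes back at least to Casella and Robert (1996).
- The variance bound implied by Theorem 2 is the familiar one for defensive mixtures (Hesterberg, 1995). Ercan (2026) proves convex order comparisons for specially designed sparsifier weights.
- The passage from $f$ to $1-f$ in (10) is used in off-policy evaluation (Waudby-Smith et al., 2022).
- Lemma 3 combines the self-normalized inequality of Bercu and Touati (2008) with the information method of Russo and Zou (2016).
- The sampling step in Lemma 4 is Maurey's empirical method (Pisier, 1981). Chaining with mutual information is due to Asadi et al. (2018).
- Lemmas 6 and 7 use the Gilbert–Varshamov and Johnson arguments from coding theory.

## 5 Conclusions and Discussion

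Unbiased pool based learning needs no sequential complexity theory. Classical Rademacher complexity controls it under every querying rule, at a worst case cost of one logarithm of the effective sample size. Under a probability floor there is no such cost.

These results describe the reliability of the weighted risk. They do not assert that any particular rule saves labels. Our bounds are also for a fixed number of rounds, as in the analysis of Ganti and Gray, rather than for a run stopped at a budget of distinct labels. A natural next question is to localize Theorem 3, so that it charges only for the weights on points where nearly optimal hypotheses differ.

## A Some results from probability and information theory

**Symmetrization and contraction** (Ledoux and Talagrand, 1991). For any seminorm and independent integrable vectors $\zeta_l$,
$$\mathbb E\Big\|\sum_l(\zeta_l-\mathbb E\zeta_l)\Big\|\le2\,\mathbb E\Big\|\sum_l\epsilon_l\zeta_l\Big\|.$$
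For fixed vectors $z_l$ and scalars $|a_l|\le|b_l|$, we have $\mathbb E\|\sum_l\epsilon_la_lz_l\|\le\mathbb E\|\sum_l\epsilon_lb_lz_l\|$.

**Information inequalities** (Polyanskiy and Wu, 2025). Besides the chain rule and data processing, we use two facts.

1. (Donsker–Varadhan) If $G(\omega,Z)$ is integrable and $\mathbb Ee^{G(\omega,z)}\le1$ for every fixed $z$, then $\mathbb EG(\omega,Z)\le I(\omega;Z)$.
2. For any conditional distribution $Q_{Y|Z}$, we have $I(X;Y\mid Z)\le\mathbb E\,\mathrm{KL}(P_{Y|X,Z}\|Q_{Y|Z})$.

**VC classes** (van der Vaart and Wellner, 1996, Sections 2.2 and 2.6). A $\{0,1\}$-valued class of VC dimension at most $d$, with $d\ge1$, has at most $(k+1)^d$ restrictions to any $k$ points. For any points $i_1,\dots,i_k$, with repetitions allowed,
$$\mathbb E\sup_f\Big|\sum_{l=1}^k\epsilon_lf(i_l)\Big|^2\le Cdk.$$
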